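# An Exponential Lower Bound on the Sample Complexity of Orthonormal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal representations have been proposed as embeddings for graph transduction, with the Lovász $\vartheta$ function measuring the best margin they allow. We ask whether this margin generalizes. If a random induced subgraph has a large-margin representation, does the whole $n$-vertex graph have one, once $\epsilon n^2$ orthogonality constraints may be dropped? A polynomial sample suffices when orthogonality is required only approximately. Our main result is that exact orthogonality needs an exponential sample.

Fix $d>2$ and $d\le D<1+(d-1)^2$. For all small $\epsilon$, we construct a graph in which every induced subgraph on at most $2^{\Omega(\epsilon^{-1/22})}$ vertices has $\vartheta\le d$, while $\vartheta>D$ persists after any $\epsilon n^2$ edge edits. A lower bound of the same form holds for adaptive testers with two-sided error. Hence, for fixed $d\ge1$, the property $\vartheta(G)\le d$ is testable with $\mathrm{poly}(1/\epsilon)$ queries in the dense graph model if and only if $d\le2$.

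## 1 Introduction

In graph transduction, a learner sees a graph and the labels of a random set of vertices, and must label the rest. A common approach embeds the graph on a unit sphere and trains a large-margin classifier [2]. Shivanna, Chatterjee, Sankaran, Bhattacharyya and Bach [1] learn the embedding as well. They optimize over orthonormal representations and ask whether this class is PAC learnable.

Let $G=(V,E)$ be a simple graph on $n$ vertices. A *non-edge* is a pair of distinct non-adjacent vertices. An *orthonormal representation* assigns unit vectors $\mathbf u_x$ to the vertices so that $\mathbf u_x^\top\mathbf u_y=0$ on every non-edge. The Lovász function [3] is

$$\vartheta(G)=\min_{(\mathbf u_x)}\ \min_{\|\mathbf h\|=1}\ \max_{x\in V}\ (\mathbf h^\top\mathbf u_x)^{-2}.$$

For a training set $S\subseteq V$ with any binary labels, the hard-margin SVM objective, minimized over representations of $G$, equals $\vartheta(G[S])/2$ (compare [4] and [1, Lemma 3]). Indeed, sign changes absorb the labels, and a representation of $G[S]$ extends to $G$ by adding new orthogonal directions.

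No prediction guarantee can hold without an assumption tying the labels to the graph: a complete graph has $\vartheta=1$, and random labels on it are unpredictable. One can still ask, with no such assumption, whether the margin seen on the sample is attainable on the whole graph. Define

$$\vartheta_\epsilon(G)=\min\{\vartheta(G'):\ V(G')=V,\ |E(G')\,\triangle\,E|\le\epsilon n^2\}.$$

Let $S$ be the set obtained from $m$ independent uniform draws from $V$. For $D\ge d$, the *sample complexity* $m(d,D,\epsilon)$ is the least $m$ such that every graph satisfies

$$\Pr[\vartheta(G[S])\le d]\ge\tfrac12\quad\Longrightarrow\quad\vartheta_\epsilon(G)\le D.\tag{1}$$

This requirement is lenient. It allows a loss in the margin, arbitrary violations of $\epsilon n^2$ constraints, any dimension and unlimited computation.

**Contributions.**

- For fixed $d>2$ and $d\le D<1+(d-1)^2$, we prove $m(d,D,\epsilon)\ge2^{\Omega(\epsilon^{-1/22})}$ (Theorem 2). Since $D/d$ can be large, no universal constant-factor loss in the margin avoids this bound.
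- We extend the bound to all query algorithms, and so determine the thresholds at which $\vartheta$ is polynomially testable (Theorem 6).
- As the main tool, we show that a matrix of inner products of short vectors, most of whose entries vanish exactly, correlates unusually weakly with random noise (Lemma 4).

**Notations.** For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_0$ the number of nonzero entries. We write $\langle A,B\rangle=\sum A_{xy}B_{xy}$, and $A\circ B$ for the entrywise product. The identity is $I$ and the all-ones matrix is $J$. For a finite set $X$, let $\mathcal B(X)$ be the set of $X\times X$ matrices $F_{xy}=\mathbf f_x^\top\mathbf g_y$ with $\|\mathbf f_x\|,\|\mathbf g_y\|\le1$. Logarithms are natural unless a base is shown.

**Related work.** The property $\vartheta(G)\le d$ is hereditary, so $m(d,D,\epsilon)$ is finite by a theorem of Alon and Shapira [6]. Their regularity argument gives bounds that are at least tower-type. Deciding which properties have polynomial bounds is a central problem in property testing [7, Problem 1.3]. Colourability has one [5], although it is NP-hard to decide. Since $\vartheta(G)$ is the strict vector chromatic number of the complement [12], our result shows that the tractable relaxation of colouring is exponentially harder to test than colouring itself.

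The lower bounds recorded in [7] for triangle-freeness, perfect graphs and comparability graphs are quasi-polynomial; see also [8]. Arbitrarily large bounds are known for properties defined by specially chosen infinite forbidden families [7]. In lower bounds for removal lemmas, small witnesses exist but are rare. Our graphs have no small witness at all. We know of no earlier superpolynomial lower bound for testing $\vartheta$.

The closest work is by Barak, Hardt, Holenstein and Steurer [9]. They prove polynomial subsampling for semidefinite programs whose pairwise terms are Lipschitz penalties, and show that subsampling fails for certain hierarchy relaxations of constraint satisfaction problems. Positive semidefiniteness of bounded matrices is also polynomially testable [10, 11]. These results do not cover the exact equalities defining $\vartheta$. Such equalities are known to affect the value of the program [13, 14].

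Our proof uses several existing ideas. These are the eigenvalue analysis of Hamming distance graphs [13], structure placed at successively finer scales as in Gowers [15], and Grothendieck's inequality applied to $\mathcal B(X)$ as in [16]. We also use Maurey's sampling argument and chaining [18], and graph blow-ups in testing lower bounds [19]. Lemma 4 is a norm analogue of the rigidity of random matrices [17].

**Preliminaries.** We use the standard characterization

$$\vartheta(G)\le d\iff\exists\,M\succeq J\ \text{ with }M_{xx}\le d\text{ for all }x,\ \text{ and }M_{xy}=0\text{ on non-edges}.\tag{2}$$

Given a representation, take the Gram matrix of the vectors $\mathbf w_x=\mathbf u_x/(\mathbf h^\top\mathbf u_x)$. Then $M-J$ is the Gram matrix of the vectors $\mathbf w_x-\mathbf h$. Conversely, if $M-J$ is the Gram matrix of $(\mathbf z_x)$, normalize the vectors $(1,\mathbf z_x)$ and take $\mathbf h=(1,\mathbf 0)$.

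## 2 Generalization Bound for Approximately Orthonormal Embeddings

We first record that approximate orthogonality generalizes from a polynomial sample. Bounds of this kind follow from the method of [9]. A short direct proof is in the supplementary material, Section B.

**Theorem 1** (Generalization bound). *Let $d>1$, and suppose that $\Pr[\vartheta(G[S])\le d]\ge1/2$ for a sample of $m$ independent uniform vertices. Then there are unit vectors $\mathbf h$ and $(\mathbf u_x)_{x\in V}$ with $\mathbf h^\top\mathbf u_x=1/\sqrt d$ for all $x$, and*

$$\frac1{n^2}\sum_{(x,y)\text{ non-edge}}|\mathbf u_x^\top\mathbf u_y|\le Cm^{-1/8},$$

*where $C$ is an absolute constant.*

One might hope to round these small inner products to zero by discarding a few constraints and giving up some margin. The next section shows that this can fail even when all of them are exponentially small.

## 3 Exact Embeddings and PAC Analysis

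**Theorem 2** (Main theorem). *Fix $d>2$ and $d\le D<1+(d-1)^2$. There is $c=c(d,D)>0$ such that, for every integer $s\ge1$, some graph $G$ satisfies:*

*(a) $\vartheta(G[S])\le d$ for every set $S$ of at most $2^s$ vertices;*

*(b) $\vartheta_\epsilon(G)>D$ for $\epsilon=cs^{-22}$.*

*Consequently $m(d,D,\epsilon)\ge2^{\Omega(\epsilon^{-1/22})}$ as $\epsilon\to0$.*

For example, one may take $d=3$ and $D=4.99$.

Informally, we start from a fixed graph whose cheap representation leaves a small error on some non-edges. Two random graphs cancel this error, but leave an error half as large on other non-edges. Two larger random graphs cancel that one, and so on. After $s$ levels the error is exponentially small, and it can be removed on any small set of vertices. Yet each level occupies an inverse-polynomial fraction of all pairs, so a few edits cannot break the chain.

### 3.1 Ingredients

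Fix a rational $\tau\in(0,1)$ with $\sqrt{D-1}<1/\tau<d-1$. Thus

$$1+1/\tau<d,\qquad\tau^2(D-1)<1.\tag{3}$$

Let $\rho$ be a sufficiently large integer, depending only on $d,D,\tau$, and put

$$\eta=\rho^{-3},\qquad R=\rho^4,\qquad t_0=-\tau,\qquad t_1=-\tau(1-\eta).$$

In Sections 3 and 4, constants in $O(\cdot)$ depend only on $d,D,\tau$. They do not depend on $\rho$, on $s$, or on the integer $q$ introduced next.

For $x,y\in\{\pm1\}^q$, write $t(x,y)=x^\top y/q$. For $k=0,1$, let $Q_k$ be the symmetric stochastic matrix that moves $x$ to a uniform $y$ with $t(x,y)=t_k$. The three lemmas below are proved in the supplementary material, Section C.

**Lemma 3.** *There is $q=q(\tau,\eta)$ for which $Q_0,Q_1$ are well defined and*

$$Q^*=Q_0+\frac{1-\tau}{\eta}(Q_1-Q_0)$$

*satisfies $Q^*\succeq-(\tau^2+\eta)I$ and $\|Q^*\|\le2$.*

The next lemma distinguishes exact zeros from small entries.

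**Lemma 4.** *Let $N\ge8$ and $\kappa\ge1/N$. Let $Z$ be an $N\times N$ matrix with independent mean-zero entries in $[-1,1]$. With probability at least $1-e^{-N}$, every $F\in\mathcal B([N])$ satisfies*

$$|\langle F,Z\rangle|\le C\log N\Big(\kappa\,\|F\circ Z\|_0+\frac{N\log N}{\kappa}\Big),$$

*where $C$ is an absolute constant.*

For $j\ge1$, set

$$p_j=(j+1)^{-2},\qquad r_j=R\cdot4^{\,j-\lfloor2\log_2j\rfloor}.$$

The $r_j$ are integers, and

$$\frac{2^j}{j^2}\le\sqrt{\frac{r_j}{R}}\le\frac{2^{j+1}}{j^2},\qquad\frac{r_{j+1}}{r_j}\in\{\tfrac14,1,4\},\qquad\prod_{j\ge1}(1-p_j)=\tfrac12.\tag{4}$$

For $1\le j\le s$, *level $j$* is the two-element index set $L_j=\{(j,1),(j,2)\}$. Put $L_{s+1}=\emptyset$ and $\mathcal I=L_1\cup\dots\cup L_s$. For $i\in L_j$, define

$$X_i=\mathbb Z_{r_j},\qquad T_i=\{i\}\cup L_{j+1}.$$

Given the adjacency matrix $H_i$ of a simple graph on $X_i$, define the weights

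$$a_i=\frac{H_i}{p_j},\qquad b_i=\frac{J-I-H_i}{1-p_j}.$$

For $x,y\in X_{T_i}:=\prod_{l\in T_i}X_l$, let

$$Z_i(x,y)=\prod_{l\in T_i}a_l(x_l,y_l)-\prod_{l\in T_i}b_l(x_l,y_l).$$

**Lemma 5.** *There are absolute constants $C_0,R_0$ such that, for $R\ge R_0$ and every $s$, the graphs $H_i$ can be chosen with the following properties for all $j\le s$ and $i\in L_j$.*

*(i) $\|H_i-p_jJ\|\le C_0\sqrt{r_j}$.*

*(ii) For every $F\in\mathcal B(X_{T_i})$, with $x,y$ independent and uniform in $X_{T_i}$,*

$$\big|\mathbb E\,F_{xy}Z_i(x,y)\big|\le C_02^{-j}\Big(j^{21}(\log R)^3\,\Pr[F_{xy}Z_i(x,y)\ne0]+\frac1{j^2R}\Big).$$

### 3.2 The graph and its small subgraphs

Fix $q$ and $(H_i)$ as in Lemmas 3 and 5. The vertex set is

$$V=\{\pm1\}^q\times\prod_{i\in\mathcal I}X_i.$$

Write $x_0$ for the cube coordinate of $x$, and define the *pattern* of a pair by

$$T(x,y)=\{i\in\mathcal I:H_i(x_i,y_i)=1\}.$$

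The pair $x,y$ is a **non-edge** of $G$ exactly when $x_i\ne y_i$ for all $i\in\mathcal I$ and $\big(t(x_0,y_0),T(x,y)\big)$ is one of

$$(t_0,\emptyset),\qquad(t_1,L_1),\qquad(t_0,T_i)\ \text{ for some }i\in\mathcal I.\tag{5}$$

*Proof of Theorem 2(a).* Let $c_j=\eta(-1/2)^j$, and define

$$M^*_{xy}=1+\frac{t(x_0,y_0)}\tau+\sum_{j=1}^s\sum_{i\in L_j}\Big(c_jH_i(x_i,y_i)+C_0|c_j|\sqrt{r_j}\;\mathbb 1[x_i=y_i]\Big).$$

The kernel $t$ is positive semidefinite. By Lemma 5(i), $c_jH_i+C_0|c_j|\sqrt{r_j}\,I\succeq c_jp_jJ$. Since $2\sum_j|c_j|p_j\le\eta/2$, we obtain $M^*\succeq(1-\eta)J$. By (4),

$$M^*_{xx}=1+1/\tau+O\Big(\eta\sqrt R\sum_jj^{-2}\Big)=1+1/\tau+O(1/\rho).$$

On the non-edges, $M^*$ takes the following values.

| Type | Value of $M^*$ |
|---|---|
| $(t_0,\emptyset)$ | $0$ |
| $(t_1,L_1)$ | $\eta+2c_1=0$ |
| $(t_0,T_i)$ with $i\in L_j$, $j<s$ | $c_j+2c_{j+1}=0$ |
| $(t_0,T_i)$ with $i\in L_s$ | $c_s$ |

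Let $|S|\le2^s$, and let $M^*_S$ be the principal submatrix on $S$. Let $Y$ agree with $M^*_S$ on non-edges and vanish elsewhere. Then $\|Y\|\le|S||c_s|\le\eta$. The matrix

$$M=\frac{M^*_S-Y+\eta I}{1-\eta}$$

therefore satisfies $M\succeq J$ and vanishes on non-edges. Its diagonal entries are $1+1/\tau+O(1/\rho)$, which is at most $d$ for large $\rho$ by (3). Now apply (2). $\square$

## 4 A Dual Certificate that Survives Edits

This section proves Theorem 2(b), with

$$c=\frac{\rho^{-4}}{2^{q+1}(\log R)^3}.$$

Suppose that $\vartheta_\epsilon(G)\le D$ for $\epsilon=cs^{-22}$. By (2), there is $M\succeq J$ with diagonal entries at most $D$ that is nonzero on at most $\epsilon n^2$ unordered non-edges of $G$. For independent uniform $x,y\in V$, put

$$\xi=\Pr[(x,y)\text{ is a non-edge and }M_{xy}\ne0].$$

Then $\xi\le2\epsilon$, so

$$2^q(\log R)^3s^{22}\,\xi\le\rho^{-4}.\tag{6}$$

For a symmetric $V\times V$ matrix $P$, let $\Lambda(P)=\langle M,P\rangle/n$. Since $M\succeq0$ and $\operatorname{tr}M\le Dn$,

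$$|\Lambda(P)|\le D\|P\|.\tag{7}$$

We will find a matrix $P$ for which $\Lambda(P)$ is both close to zero and bounded away from zero.

### 4.1 Equations imposed by the non-edges

For $i\in L_j$, define the $r_j\times r_j$ matrices

$$A_i=a_i/r_j,\qquad B_i=b_i/r_j,\qquad\Pi_i=J/r_j.$$

Then

$$A_i-\Pi_i=\frac{H_i-p_jJ}{p_jr_j},\qquad B_i-\Pi_i=-\frac{H_i-p_jJ+I}{(1-p_j)r_j}.$$

By Lemma 5(i) and (4), both differences have norm at most

$$\delta_j:=C_1j^42^{-j}\rho^{-2},$$

where $C_1$ is absolute. Note that $\delta_{j+1}\le8\delta_j$. We take $\rho$ large enough that $2\sum_j\delta_j\le1$. Any tensor product of matrices $A_i$ or $B_i$ over distinct indices then has norm at most $\prod_j(1+\delta_j)^2\le3$.

For $T\subseteq\mathcal I$, let $W_T$ be the tensor product over $\mathcal I$ whose $i$-th factor is $A_i$ if $i\in T$ and $B_i$ otherwise. Let $\Pi=\bigotimes_i\Pi_i$. Expanding the product gives

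$$\|W_T-\Pi\|\le\prod_j(1+\delta_j)^2-1=O(\rho^{-2}).\tag{8}$$

For $k=0,1$, the definitions give

$$\Lambda(Q_k\otimes W_T)=\mathbb E\Big[M_{xy}\;2^qQ_k(x_0,y_0)\prod_{i\in T}a_i(x_i,y_i)\prod_{i\notin T}b_i(x_i,y_i)\Big].\tag{9}$$

When $(t_k,T)$ is listed in (5), the weight multiplying $M_{xy}$ is supported on non-edges. By (4), a product of weights $b_i$ over distinct indices is at most $4$. Also $a_i\le4$ on level 1, and $|M_{xy}|\le D$. The next two quantities are therefore $O(2^q\xi)$, and (6) gives

$$\Lambda(Q_0\otimes W_\emptyset)=O(\rho^{-4}),\qquad\Lambda(Q_1\otimes W_{L_1})=O(\rho^{-4}).\tag{10}$$

This direct estimate is too weak for the other types, because an error at level $j$ will be multiplied by $2^j$. For $i\in L_j$, consider instead

$$e_i=\Lambda\big(Q_0\otimes(W_{T_i}-W_\emptyset)\big)=\mathbb E\big[w\,M_{xy}Z_i\big],$$

where

$$w=2^qQ_0(x_0,y_0)\prod_{l\notin T_i}b_l(x_l,y_l).$$

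We have $0\le w\le4\cdot2^q$. Since $Q_0$ is stochastic, we also have $\mathbb Ew\le4$.

Condition on all coordinates of $x$ and $y$ outside $T_i$, including the cube coordinates. This fixes $w$, and the corresponding submatrix of $M/D$ belongs to $\mathcal B(X_{T_i})$. Every pair with $wZ_i\ne0$ is a non-edge. Apply Lemma 5(ii), multiply by $w$, and average. Using $w\le4\cdot2^q$ for the first term and $\mathbb Ew\le4$ for the second, we get

$$|e_i|\le4C_0D\,2^{-j}\Big(2^qj^{21}(\log R)^3\,\xi+\frac1{j^2R}\Big).$$

Together with (6) and $R=\rho^4$, this yields

$$\sum_{j=1}^s2^j\sum_{i\in L_j}|e_i|=O(\rho^{-4}).\tag{11}$$

### 4.2 Solving the chain

Define

$$\gamma_i=\Lambda\big(Q_0\otimes(W_{\{i\}}-W_\emptyset)\big),\qquad g_j=\sum_{i\in L_j}\gamma_i,$$

so that $g_{s+1}=0$.

Let $T\subseteq L_j\cup L_{j+1}$. In $W_T$, substitute $A_l=B_l+(A_l-B_l)$ for each $l\in T$ and expand. Each difference $A_l-B_l$ has norm $O(\delta_j)$. The terms containing at least two differences thus have total norm $O(\delta_j^2)$. By (7),

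$$\Lambda\big(Q_0\otimes(W_T-W_\emptyset)\big)=\sum_{l\in T}\gamma_l+O(\delta_j^2).\tag{12}$$

Taking $T=T_i$ gives $e_i=\gamma_i+g_{j+1}+O(\delta_j^2)$. Summing over the two indices of level $j$,

$$g_j+2g_{j+1}=\sum_{i\in L_j}e_i+O(\delta_j^2).$$

We have $\sum_j2^j\delta_j^2=C_1^2\rho^{-4}\sum_jj^82^{-j}=O(\rho^{-4})$. Telescoping and using (11),

$$g_1=\sum_{j=1}^s(-2)^{j-1}(g_j+2g_{j+1})=O(\rho^{-4}).$$

Apply (12) with $T=L_1$, and use the first estimate in (10). This gives $\Lambda(Q_0\otimes W_{L_1})=O(\rho^{-4})$. The second estimate in (10) gives the same bound for $Q_1$.

The matrix $Q^*$ is a linear combination of $Q_0$ and $Q_1$ with coefficients $O(1/\eta)=O(\rho^3)$. Hence $\Lambda(Q^*\otimes W_{L_1})=O(1/\rho)$. Put $P=Q^*\otimes\Pi$. By (7), (8) and $\|Q^*\|\le2$,

$$\Lambda(P)=O(1/\rho).\tag{13}$$

On the other hand, the rows of $P$ sum to $1$. Since $\Pi$ is an orthogonal projection, Lemma 3 gives $P\succeq-(\tau^2+\eta)I$. The matrix $M-J$ is positive semidefinite with trace at most $(D-1)n$. Therefore

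$$\Lambda(P)=\frac{\langle J,P\rangle}n+\frac{\langle M-J,P\rangle}n\ge1-(\tau^2+\eta)(D-1).$$

By (3), the right side tends to a positive constant as $\rho\to\infty$. This contradicts (13) once $\rho$ is large in terms of $d,D,\tau$. None of the requirements on $\rho$ involves $s$, so $c$ is independent of $s$. This proves (b).

Finally, given a small $\epsilon$, take $s=\lfloor(c/\epsilon)^{1/22}\rfloor$. The resulting graph violates (1) for every $m\le2^s$. $\square$

## 5 Testing the Lovász Function

Theorem 2 concerns the value of $\vartheta$ on the sample. We now show that no other use of a few observations does better.

A *$(d,D,\epsilon)$-tester* is a randomized algorithm that queries entries of the adjacency matrix, possibly adaptively. It must accept with probability at least $2/3$ if $\vartheta(G)\le d$, and reject with probability at least $2/3$ if $\vartheta_\epsilon(G)>D$. The case $D=d$ is ordinary testing in the dense graph model [5].

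**Theorem 6.** *Fix $d>2$ and $d\le D<1+(d-1)^2$. For small $\epsilon$, every $(d,D,\epsilon)$-tester needs $2^{\Omega(\epsilon^{-1/22})}$ queries on graphs with sufficiently many vertices. For fixed $d\ge1$, the property $\vartheta(G)\le d$ is testable with $\mathrm{poly}(1/\epsilon)$ queries if and only if $d\le2$.*

*Proof.* Take $s=\lfloor(c/4\epsilon)^{1/22}\rfloor$ and the graph $G=(V,E)$ of Theorem 2, so that $\vartheta_{4\epsilon}(G)>D$. For a map $\psi:[n']\to V$, let $G^\psi$ be the graph on $[n']$ whose non-edges are the pairs mapped to non-edges of $G$. We compare two distributions on $\psi$.

In the first, $\psi=\phi\circ\pi$, where $\pi:[n']\to[2^s]$ and $\phi:[2^s]\to V$ are independent uniform maps. The image has at most $2^s$ vertices. Copying a representation of the image shows that $\vartheta(G^\psi)\le d$ always holds.

In the second, $\psi$ is uniform. For large $n'$, with probability at least $0.99$ every fibre has size at least $n'/(2|V|)$. We claim that then $\vartheta_\epsilon(G^\psi)>D$. Otherwise, edit at most $\epsilon n'^2$ pairs to achieve $\vartheta\le D$, and choose one uniform vertex from each fibre. The chosen vertices span a copy of $G$ with at most $4\epsilon|V|^2$ edits in expectation. Since $\vartheta$ does not increase on induced subgraphs, this contradicts $\vartheta_{4\epsilon}(G)>D$.

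The acceptance probabilities under the two distributions must therefore differ by at least $0.3$. An algorithm making $k$ queries touches at most $2k$ vertices. Reveal their images as they are touched. The two processes can be coupled to agree until two touched vertices collide under $\pi$, which has probability at most $2k^2/2^s$. Hence $k\ge2^{s/2}/3$.

It remains to treat $d\le2$. For $1\le d<2$, the property says that $G$ is complete, which is testable with $O(1/\epsilon)$ queries. For $d=2$, (2) says that the ends of every non-edge receive opposite unit vectors in a Gram representation of $M-J$. This is possible exactly when the complement of $G$ is bipartite, and bipartiteness is polynomially testable [5]. $\square$

## 6 Conclusion

A polynomial sample certifies a large-margin embedding that is approximately orthonormal. Certifying exact orthogonality on all but $\epsilon n^2$ non-edges takes exponentially many observations at every fixed threshold $d>2$, even if the threshold is relaxed to any fixed $D<1+(d-1)^2$.

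We have not optimized the exponent $1/22$, and we do not prove a matching upper bound. It remains open whether $2^{\mathrm{poly}(1/\epsilon)}$ samples suffice, and whether a polynomial sample suffices when $D$ is much larger than $d^2$.

---

# Supplementary Material

## A Preliminaries

Besides convex duality and the inequalities of Hoeffding and Efron–Stein, we use two published results.

**Grothendieck's inequality** [18, Theorem 3.5.1], in dual form. If $F\in\mathcal B([N])$, then $F/2$ lies in the convex hull of the matrices $\mathbf v\mathbf w^\top$ with $\mathbf v,\mathbf w\in\{\pm1\}^N$.

**Norm of a random matrix** [18, Corollary 4.4.8]. Let $Y$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent, have mean zero, and lie in $[-1,1]$. Then $\|Y\|\le C\sqrt r$ with probability at least $1-4e^{-r}$.

Throughout the supplement, $C$ and the constants in $O(\cdot)$ are absolute.

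## B Generalization Bound

*Proof of Theorem 1.* Let $X$ range over positive semidefinite matrices with unit diagonal. Summing over ordered pairs, put

$$\zeta=\min_X\frac1{n^2}\sum_{(x,y)\text{ non-edge}}|1+(d-1)X_{xy}|.$$

If a minimizer is the Gram matrix of $(\mathbf z_x)$, take $\mathbf u_x=(1,\sqrt{d-1}\,\mathbf z_x)/\sqrt d$ and $\mathbf h=(1,\mathbf 0)$. It then suffices to prove $\zeta=O(d\sigma)$, where $\sigma=m^{-1/8}$.

By the minimax theorem, there is a symmetric $W$, supported on non-edges and with $\|W\|_\infty\le1$, such that

$$\zeta=\bar w+(d-1)\min_X\langle W,X\rangle/n^2.$$

Here $\bar w$ is the average entry of $W$. Semidefinite duality gives $\mu\in\mathbb R^V$, with average $\bar\mu$, such that

$$W/n+\operatorname{Diag}(\mu)\succeq0,\qquad\zeta=\bar w-(d-1)\bar\mu.$$

The diagonal entries show that $\mu_x\ge0$. Complementary slackness gives $\mu_x=-\frac1n\sum_yW_{xy}X_{yx}\le1$, where $X$ minimizes $\langle W,X\rangle$.

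Let

$$k(x,y)=\frac{W_{xy}}{\sqrt{(\mu_x+\sigma)(\mu_y+\sigma)}},\qquad A=k/n.$$

Then $|k|\le1/\sigma$ and $A\succeq-I$. Hence $A^2+A^3=A(I+A)A\succeq0$. Equivalently, the kernel

$$\varphi(x,y)=\mathbb E_z\,k(x,z)k(z,y)+\mathbb E_{z,z'}\,k(x,z)k(z,z')k(z',y)$$

is positive semidefinite.

For the sample $x_1,\dots,x_m$, define $\hat A_{ab}=k(x_a,x_b)/m$ and $\hat\Phi_{ab}=\varphi(x_a,x_b)/m$. Then $\hat\Phi\succeq0$.

Condition on $x_a,x_b$. The quantity $m(\hat A^2+\hat A^3)_{ab}$ has mean $\varphi(x_a,x_b)+O(\sigma^{-3}/m)$, with the bias coming from repeated indices. Changing any other sample point changes it by $O(\sigma^{-3}/m)$. By Efron–Stein, its variance is $O(\sigma^{-6}/m)$. Thus

$$\nu:=\|\hat A^2+\hat A^3-\hat\Phi\|_F\quad\text{satisfies}\quad\mathbb E\nu^2=O(\sigma^{-6}/m)=O(\sigma^2).$$

Every eigenvalue $\lambda$ of $\hat A$ satisfies $\lambda^2(1+\lambda)\ge-\nu$, and hence $\lambda\ge-1-\nu$. With $\hat W_{ab}=W_{x_ax_b}$, this means

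$$\hat W/m+(1+\nu)\operatorname{Diag}(\mu_{x_a}+\sigma)\succeq0.$$

Suppose that $\vartheta(G[S])\le d$. Take $M$ from (2) and set $\hat M_{ab}=M_{x_ax_b}$. Let $\hat w$ be the average entry of $\hat W$, and $\hat\mu$ the sample average of $\mu$. Since $\hat M-J$ is positive semidefinite with diagonal at most $d-1$,

$$0=\langle\hat W,\hat M\rangle/m^2\ge\hat w-(d-1)(1+\nu)(\hat\mu+\sigma).$$

Both $\hat w-\bar w$ and $\hat\mu-\bar\mu$ have second moment $O(1/m)$. So, with probability at least $3/4$, these two differences and $\nu$ are all $O(\sigma)$. This event intersects the event $\vartheta(G[S])\le d$. On the intersection, the last display gives $\zeta=O(d\sigma)$. $\square$

## C Proofs of the Lemmas

### C.1 Proof of Lemma 3

Since $t_0,t_1$ are rational, we may let $q\to\infty$ through values for which both $q(1-t_0)/2$ and $q(1-t_1)/2$ are even integers.

For $t\in\{t_0,t_1\}$, let $z$ be uniform among the vectors of $\{\pm1\}^q$ with coordinate average $t$. The characters of the cube diagonalize both $Q_0$ and $Q_1$. A character of degree $k$ has eigenvalue

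$$\lambda_t(k)=\mathbb E[z_1\cdots z_k].$$

The vector $z$ has an even number of negative entries, so $\lambda_t(k)=\lambda_t(q-k)$. We may therefore assume $k\le q/2$.

We claim that

$$\max_{0\le k\le q/2}|\lambda_t(k)-t^k|\to0.\tag{14}$$

Fix $k_0$. Any fixed number of coordinates of $z$ converge to independent signs of mean $t$, which handles $k\le k_0$.

For $k_0<k\le q/2$, consider the pairs $(z_l,z_{k+l})$ with $l\le k_0$. If some pair has unequal entries, swap the entries of the first such pair. This is a measure-preserving involution that reverses the sign of $z_1\cdots z_k$. Hence $|\lambda_t(k)|$ is at most the probability that all $k_0$ pairs have equal entries. That probability does not depend on $k$, and it tends to $((1+t^2)/2)^{k_0}$. Also $|t|^k\le|t|^{k_0}$. Letting $k_0\to\infty$ proves (14).

Choose $q$ so that the error in (14) is at most $\eta^2/3$ for both values of $t$. Each eigenvalue of $Q^*$ is then within $\eta$ of a number

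$$\beta_k=(-\tau)^k\big(1-(1-\tau)h_k\big),\qquad h_k=\frac{1-(1-\eta)^k}{\eta}.$$

Here $\beta_0=1$, and $1\le h_k\le k$ for $k\ge1$. For every integer $l\ge1$,

$$l(1-\tau)\tau^{l-1}\le(1-\tau)(1+\tau+\dots+\tau^{l-1})\le1.$$

For odd $k$, we have $\beta_k\ge-\tau^{k+1}\ge-\tau^2$. For even $k\ge2$,

$$\beta_k\ge-\tau^k\big((1-\tau)k-1\big)\ge-\tau^2\,(k-1)(1-\tau)\tau^{k-2}\ge-\tau^2.$$

Finally, $|\beta_k|\le\tau^k\max\{1,(1-\tau)k\}\le1$. Both assertions follow. $\square$

### C.2 Proof of Lemma 4

We always have $|\langle F,Z\rangle|\le\|F\circ Z\|_0$, so we may assume $\kappa\le1/24$. Put $\theta_k=2^{-k}$, and let $K$ be the largest integer with $\theta_K\ge12\kappa$. Then $1\le K\le\log_2N$ and $\theta_K<24\kappa$.

*Approximations that preserve zeros.* Fix $1\le k\le K$, and let $\ell_k=\lceil24\theta_k^{-2}\log N\rceil$. By Grothendieck's inequality, each $F\in\mathcal B([N])$ is the expectation of a random matrix $2\mathbf v\mathbf w^\top$, where $\mathbf v,\mathbf w$ are sign vectors. Average $\ell_k$ independent copies.

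By Hoeffding's inequality, a given entry deviates from $F$ by more than $\theta_k$ with probability at most $2\exp(-\ell_k\theta_k^2/8)\le2N^{-3}$. So some such average is within $\theta_k$ of $F$ in every entry. In that average, replace every entry of absolute value at most $\theta_k$ by zero, and call the result $F_k$. Then:

- $\|F-F_k\|_\infty\le2\theta_k$;
- $F_k$ vanishes wherever $F$ vanishes;
- $F_k$ belongs to a fixed family of at most $4^{N\ell_k}$ matrices.

Set $F_0=0$, which also has the first two properties. The increment $F_k-F_{k-1}$ vanishes wherever $F$ does. It belongs to a fixed family $\mathcal G_k$ of matrices with entries bounded by $6\theta_k$, where

$$\log|\mathcal G_k|\le C\theta_k^{-2}N\log N.$$

*A bound for each increment.* Let $\lambda=\kappa/\theta_k^2$ and $\Gamma\in\mathcal G_k$. Every entry of $\lambda\,\Gamma\circ Z$ has absolute value at most $6\kappa/\theta_k\le1/2$. For $|u|\le1/2$, we have $e^{u-u^2}\le1+u$. Since the entries of $Z$ are independent with mean zero,

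$$\mathbb E\exp\big(\lambda\langle\Gamma,Z\rangle-\lambda^2\|\Gamma\circ Z\|_F^2\big)\le1.$$

Apply Markov's inequality and a union bound. Except with probability $Ke^{-2N}\le e^{-N}$, every $k\le K$ and every $\Gamma\in\mathcal G_k$ satisfy

$$\langle\Gamma,Z\rangle\le\lambda\|\Gamma\circ Z\|_F^2+\frac{\log|\mathcal G_k|+2N}{\lambda}\le36\kappa\|\Gamma\circ Z\|_0+\frac{CN\log N}{\kappa}.$$

*Summation.* For $\Gamma=F_k-F_{k-1}$, we have $\|\Gamma\circ Z\|_0\le\|F\circ Z\|_0$. The remainder satisfies

$$|\langle F-F_K,Z\rangle|\le2\theta_K\|F\circ Z\|_0\le48\kappa\|F\circ Z\|_0.$$

Adding the $K$ increments and the remainder bounds $\langle F,Z\rangle$ from above. Applying the same bound to $-F$ finishes the proof. $\square$

### C.3 Proof of Lemma 5

Choose the graphs independently, with $H_i\sim G(r_j,p_j)$ for $i\in L_j$. Since $\mathbb EH_i=p_j(J-I)$, the norm bound in Section A shows that (i) fails for a given $i$ with probability at most $4e^{-r_j}$.

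For (ii), the matrix $Z_i$ has too many dependent entries for a direct use of Lemma 4. We pass to smaller submatrices and then average.

Fix $i\in L_j$, and put

$$N=N_j=\max(r_j,r_{j+1}),\qquad\kappa=j^{10}(\log N)^2\sqrt{R/N}.$$

Then $\kappa\ge1/N$. By (4), for each $l\in T_i$ the size $|X_l|$ divides $N$ with quotient at most $4$. For $u\in X_{T_i}$ and $\alpha\in\mathbb Z_N$, let $u+\alpha$ be obtained by adding $\alpha$ to every coordinate, modulo the size of that coordinate. For $u,v\in X_{T_i}$, define the $N\times N$ matrix

$$Z^{u,v}_{\alpha\beta}=(j+2)^{-6}\,Z_i(u+\alpha,v+\beta).$$

Its entries lie in $[-1,1]$. They also have mean zero. If the two arguments agree in some coordinate, both products defining $Z_i$ vanish. Otherwise both products have mean $1$.

Each entry depends on at most three edge indicators, and each edge indicator affects at most $2\cdot4^2=32$ entries. A greedy colouring therefore partitions the entries into at most $94$ classes, so that entries in one class depend on disjoint sets of indicators. This partition is deterministic, and the entries within a class are independent.

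Apply Lemma 4 to each class, setting the other entries to zero. There are at most $N^6$ pairs $(u,v)$. Except with probability $94N^6e^{-N}$, all $u,v$ and all $F'\in\mathcal B(\mathbb Z_N)$ satisfy

$$|\langle F',Z^{u,v}\rangle|\le C\log N\Big(\kappa\|F'\circ Z^{u,v}\|_0+\frac{N\log N}\kappa\Big).$$

Given $F\in\mathcal B(X_{T_i})$, take $F'_{\alpha\beta}=F_{u+\alpha,\,v+\beta}$. Divide by $N^2$ and average over independent uniform $u,v$. For each fixed $(\alpha,\beta)$, the pair $(u+\alpha,v+\beta)$ is uniform on $X_{T_i}^2$. Hence

$$\big|\mathbb E\,F_{xy}Z_i(x,y)\big|\le Cj^6\log N\Big(\kappa\Pr[F_{xy}Z_i(x,y)\ne0]+\frac{\log N}{\kappa N}\Big).$$

By (4), $\sqrt{R/N}\le j^22^{-j}$ and $\log N\le Cj\log R$. Therefore

$$j^6\kappa\log N\le Cj^{21}2^{-j}(\log R)^3,\qquad\frac{j^6(\log N)^2}{\kappa N}=\frac{1}{j^4\sqrt{RN}}\le\frac{2^{-j}}{j^2R}.$$

This is (ii).

The total failure probability is at most

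$$2\sum_{j\ge1}\big(4e^{-r_j}+94N_j^6e^{-N_j}\big).$$

This bound does not depend on $s$. Since $N_j\ge r_j\ge R\,4^j/j^4$, it tends to zero as $R\to\infty$. Suitable graphs therefore exist for every $s$ once $R\ge R_0$. $\square$
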